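# The Finite-Dimensional Gap in the Fluctuation Exponent of an Implicit Hybrid Steepest-Descent Algorithm

Claude

*Autonomous unpublished manuscript*

Abstract—**We ask how far the convergence theorem of Ceng, Lur and Wen for their multi-step implicit hybrid steepest-descent algorithm can be made quantitative in $\mathbf R^d$. Let $p_d$ be the worst-case growth exponent of the number of $\varepsilon$-jumps of the iterates, when the outer steps are proportional to $n^{-a}$ with $0<a<1$, the inner viscosity weights decay as a higher power, and the other step parameters are constant. The constants of the algorithm determine an explicit number $p\ge2$, and we assume $p>2$. We prove that $p_d\le p-cd^{-1-2/p}$ in every dimension. For $p<4$ we construct examples showing that this gap is sharp up to a logarithmic factor. For $p\ge4$ our examples leave a further factor $\sqrt d$, and they show that in large dimensions $p_d$ is at least an absolute multiple of $\min\{p,(d/\log^2d)^{1/3}\}$. The examples exist for every parameter schedule allowed in the strong convergence theorem.**

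Keywords: Hybrid steepest descent; Fluctuation bound; Dimension dependence; Variational inequality; $W$-mapping

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, $P_C$ is its nearest point map, and $\mathrm{Fix}(T)$ is the fixed point set of a mapping $T$. A mapping $A$ is $\eta$-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$. It is $\delta$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\delta\|Ax-Ay\|^2$. We write $\mathrm{VI}(C,A)$ for the set of $x\in C$ with

$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C,\tag{1.1}$$

and $\mathrm{GMEP}(\Theta,\varphi,A)$ for the set of $x\in C$ solving the generalized mixed equilibrium problem

$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$

Building on Yamada's method [2], Ceng, Lur and Wen [1] proposed an algorithm for finding a common solution of finitely many problems (1.1), finitely many problems (1.2), and countably many fixed point problems. Their Theorem 2.1(I) asserts strong convergence and gives no estimate.

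Effective rates of convergence are in general unavailable for such methods. Körnlein [3] and Kohlenbach and Pinto [4] obtained rates of metastability instead. A finer question, familiar from ergodic theory [5], is how often the iterates can jump. For a sequence $x=\{x_n\}$, let $J_\varepsilon(x)$ be the supremum of the integers $J$ for which there are indices

$$m_1<n_1\le m_2<n_2\le\dots\le m_J<n_J\quad\text{with}\quad\|x_{n_k}-x_{m_k}\|\ge\varepsilon .$$

The *fluctuation exponent* of $x$ is

$$\limsup_{\varepsilon\to0}\frac{\log(1+J_\varepsilon(x))}{\log(1/\varepsilon)}.$$

The closest inequalities we know come from Galerkin methods. For stable linear problems on nested subspaces, Feischl [6] bounded the sum of $N$ squared increments of the solutions by $O(N^{1-\delta})$ for some $\delta>0$. Gantumur [7] gave a quantitative version, and Feischl and Niederkofler [8] treated nonlinear monotone equations.

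In this paper we study how the worst fluctuation exponent of the algorithm of [1] depends on the dimension. For power-law schedules it stays strictly below an explicit limit $p$ in every finite dimension, provided $p>2$. If $2<p<4$, the gap is $d^{-1-2/p}$ up to a logarithmic factor. The upper bound rests on a rank obstruction. The matching example uses positive quadrature weights whose aliasing errors have a prescribed sign, up to a small remainder.

Several ingredients are borrowed. The Fourier argument in Lemma 2.3 adapts the hidden coercivity of parabolic equations [9]. Reusing coordinates for widely separated frequencies is the idea behind the finite-dimensional helices of Kahane [10], Assouad [11] and Talagrand [12]. Our last coordinate is an area lift as in the Heisenberg group, where Antonelli and Young [13] found vertical curves of dimension greater than two. The random frequencies used for $p\ge4$ are in the spirit of Bourgain's sine sums [14].

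We keep the hypotheses of [1] on (1.2). Thus $\Theta$ is monotone, vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. The function $\varphi$ is proper, convex and lower semicontinuous. The resolvent $z=T_r^{(\Theta,\varphi)}x\in C$ is defined by

$$\Theta(z,y)+\varphi(y)-\varphi(z)+r^{-1}\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$

Either $C$ is bounded, or for each $x$ and $r$ some $y\in C$ makes the left side negative for all $z\in C$ outside a bounded set.

For nonexpansive $T_k:H\to H$ and $0<\lambda_k\le b<1$, the $W$-mappings are given by

$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I,\qquad W_n=U_{n,1}.$$

**Proposition 1.1** (see [1,2,15,16]).

(i) If $A$ is $\delta$-inverse strongly monotone and $0<r<2\delta$, then $P_C(I-rA)$ and $T_r^{(\Theta,\varphi)}(I-rA)$ are single-valued and nonexpansive. They fix the solutions of (1.1) and (1.2), respectively.

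(ii) Let $\bigcap_k\mathrm{Fix}(T_k)\ne\emptyset$. Each $W_n$ is nonexpansive and fixes this set pointwise. There is a nonexpansive $W$ with $\mathrm{Fix}(W)=\bigcap_k\mathrm{Fix}(T_k)$ and $W_n-W=O(b^n)$ uniformly on bounded sets.

(iii) Let $F$ be $\kappa$-Lipschitz and $\eta$-strongly monotone, $0<\mu<2\eta/\kappa^2$, and $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. Then $I-\sigma\mu F$ is $(1-\sigma\tau)$-Lipschitz for $0\le\sigma\le1$.

(iv) (Weyl.) The product of the $k$ largest moduli of the eigenvalues of a square matrix is at most the product of its $k$ largest singular values.

## 2 Main Results

From now on $H=\mathbf R^d$. Fix constants $\kappa\ge\eta>0$, $0<\mu<2\eta/\kappa^2$, $\gamma>0$ and $l\ge0$ with $\gamma l<\tau$. We use the following notation.

- $F$ is $\kappa$-Lipschitz and $\eta$-strongly monotone, $f$ is $l$-Lipschitz, and $G=\mu F-\gamma f$. Since $\tau\le\mu\eta$, the mapping $G$ is strongly monotone.
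- $V$ is linear, and $\langle Vx,x\rangle\ge\bar\gamma\|x\|^2$ for some $\bar\gamma>\gamma l$.
- $A_k$ and $B_i$ are finitely many inverse strongly monotone mappings. The mapping $S_n$ applies the maps $T_{r_{k,n}}^{(\Theta_k,\varphi_k)}(I-r_{k,n}A_k)$ in turn, and then the maps $P_C(I-\lambda_{i,n}B_i)$. These step sizes stay in compact subsets of the intervals in Proposition 1.1(i).
- $\Omega=\bigcap_n\mathrm{Fix}(T_n)\cap\bigcap_k\mathrm{GMEP}(\Theta_k,\varphi_k,A_k)\cap\bigcap_i\mathrm{VI}(C,B_i)$ is nonempty.

A *run* of the algorithm of [1] is a sequence $\{x_n\}$ satisfying

$$\begin{cases}y_n=\alpha_n\gamma f(y_n)+\beta_nS_nx_n+((1-\beta_n)I-\alpha_nV)W_ny_n,\\ x_{n+1}=\sigma_n\gamma f(y_n)+(I-\sigma_n\mu F)W_ny_n,\end{cases}\tag{2.1}$$

where $\alpha_n,\beta_n,\sigma_n\in(0,1)$. A schedule of parameters is *admissible* if, as in [1, Theorem 2.1(I)],

$$\sigma_n\to0,\quad\sum\sigma_n=\infty,\quad\alpha_n/\sigma_n\to0,\quad0<\liminf\beta_n\le\limsup\beta_n<1 .$$

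It is a *power schedule* if $\sigma_n=\sigma_1n^{-a}$ and $\alpha_n=\alpha_1n^{-a'}$ with $0<a<1$ and $a'>a$, while $\beta_n,r_{k,n},\lambda_{i,n}$ do not depend on $n$. A problem is *pure* if $C=\mathbf R^d$ and all $\Theta_k,\varphi_k,A_k,B_i$ vanish. In that case $S_n=I$.

Put

$$\theta_0=\arccos\frac\eta\kappa,\quad\theta_1=\arcsin\frac{\gamma l}{\mu\kappa},\quad\theta=\theta_0+\theta_1<\frac\pi2,\quad\omega=1-\frac{2\theta}\pi,\quad p=\frac2\omega .$$

Let $p_d$ be the supremum of the fluctuation exponents of all runs in $\mathbf R^d$ with these constants and a power schedule.

**Theorem 2.1.** *Assume $p>2$, that is, $\kappa>\eta$ or $l>0$. There are $c,K,d_0>0$ depending only on $p$, and an absolute constant $K_0$, with the following properties.*

(I) *For every $d\ge1$,*
$$p-p_d\ge c\,d^{-1-2/p}.$$

(II) *If $p<4$ and $d\ge d_0$, then*
$$p-p_d\le K\Big(\frac{\log d}d\Big)^{1+2/p}.$$

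(III) *If $p\ge4$, then*
$$p-p_d\le K\sqrt d\,\Big(\frac{\log d}d\Big)^{1+2/p}\quad(d\ge d_0),\qquad\frac1{p_d}\le\frac1p+K_0\Big(\frac{\log^2d}d\Big)^{1/3}\quad(d\ge K_0).$$

*Moreover, for every admissible schedule there are convergent runs whose exponents satisfy the lower bounds on $p_d$ in* (II) *and* (III). *They come from pure problems with affine $F$ and $f$, with $V=I$, and with each $T_n$ a relaxed projection onto a half-space.*

For instance, if $\kappa=\eta=\mu=\gamma=1$, then $p=\pi/\arccos l$, and (II) covers $0<l<1/\sqrt2$. For $l=1/2$ we obtain $p_d=3-d^{-5/3+o(1)}$.

Below, $c$ and $K$ may change from line to line. They depend only on $p$ unless we say otherwise. We use the classical formula

$$\int_0^\infty(1-e^{\mathrm ih\xi})\frac{dh}{h^{1+\nu}}=\Gamma_\nu\,\xi^\nu e^{-\mathrm i\pi\nu/2},\qquad\Gamma_\nu=\frac{\Gamma(1-\nu)}\nu\ge\frac1\nu,\tag{2.2}$$

valid for $\xi>0$ and $0<\nu<1$.

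### 2.1 Runs and chains

Call a finite or infinite sequence $\{v_i\}$ a *chain* if

$$E_{ij}:=\langle Gv_i,v_j-v_i\rangle\ge0\quad\text{whenever }i\le j.$$

Deleting or repeating terms of a chain gives a chain.

**Lemma 2.2.** *Let $\{x_n\}$ be a run with an admissible schedule.*

(i) *If the problem is pure, then $x_n$ converges to the unique point $x^*$ of $\mathrm{VI}(\Omega,G)$.*

(ii) *For a power schedule, $\|x_{n+1}-x_n\|=O(1/n)$, and $\|x_n-v_n\|=O(n^{-k})$ for some $k>0$ and some bounded chain $\{v_n\}$.*

*Proof.* Here the constants may depend on the run. Fix $w\in\Omega$. For large $n$, Proposition 1.1 gives

$$\|y_n-w\|\le(1+K\alpha_n)\|x_n-w\|+K\alpha_n,$$
$$\|x_{n+1}-w\|\le(1-(\tau-\gamma l)\sigma_n)\|y_n-w\|+\sigma_n\|Gw\|.$$

Since $\alpha_n=o(\sigma_n)$, both sequences are bounded.

Put $\zeta_n=\|S_nx_n-W_ny_n\|$. We have $y_n=\beta_nS_nx_n+(1-\beta_n)W_ny_n+O(\alpha_n)$. Hence the points $S_nx_n$, $y_n$, $W_ny_n$, $x_{n+1}$ lie within $O(\zeta_n+\sigma_n)$ of one another. The identity for the squared norm of a convex combination gives

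$$\|y_n-w\|^2\le\|x_n-w\|^2-(1-\beta_n)\zeta_n^2+K\alpha_n .$$

Expand the second line of (2.1), and absorb the term $K\sigma_n\zeta_n$ by Young's inequality. This yields

$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2-c\zeta_n^2-2\sigma_n\langle Gy_n,y_n-w\rangle+o(\sigma_n).\tag{2.3}$$

(i) Take $w=x^*$ and $\varepsilon>0$. We claim that, for some $c_\varepsilon>0$, the squared distance to $x^*$ drops by at least $c_\varepsilon\sigma_n$ at every large $n$ with $\|x_n-x^*\|\ge\varepsilon$.

Otherwise (2.3) gives a subsequence of such indices with $\zeta_n\to0$ and $\limsup\langle Gy_n,y_n-x^*\rangle\le0$. Along a further subsequence, $x_n$ and $y_n$ tend to a point $y\in\mathrm{Fix}(W)=\Omega$ with $y\ne x^*$ and $\langle Gy,y-x^*\rangle\le0$. This contradicts strong monotonicity.

By (2.3) the squared distance never rises by more than $K\sigma_n$. Since $\sigma_n\to0$ and $\sum\sigma_n=\infty$, the claim gives $\limsup\|x_n-x^*\|\le\varepsilon$.

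(ii) Since $n\sigma_n\to\infty$, induction shows that for nonnegative $s_n$,

$$s_{n+1}\le(1-c\sigma_n)s_n+K\sigma_nn^{-k}\ \text{ for large }n\quad\Longrightarrow\quad s_n=O(n^{-k}).\tag{2.4}$$

Subtracting consecutive instances of (2.1), we get

$$\|y_n-y_{n-1}\|\le(1+K\alpha_n)\|x_n-x_{n-1}\|+K\sigma_n/n,$$
$$\|x_{n+1}-x_n\|\le(1-(\tau-\gamma l)\sigma_n)\|y_n-y_{n-1}\|+K\sigma_n/n .$$

Thus $\|x_{n+1}-x_n\|=O(1/n)$ by (2.4). Then $\zeta_n^2=O(\sigma_n)$ by (2.3).

Let $Yx$ be the solution of $y=\beta_1S_1x+(1-\beta_1)Wy$. The mappings $Y$ and $R=WY$ are nonexpansive and fix $w$, and $\|y_n-Yx_n\|=O(\alpha_n+b^n)$. Consequently, for some $0<k\le1-a$,

$$x_{n+1}+\sigma_nGx_{n+1}=Rx_n+O(\sigma_nn^{-k}).\tag{2.5}$$

Let $v_n$ be the zero of the strongly monotone Lipschitz mapping $I-R+\sigma_nG$. Monotonicity of $I-R$ gives $\langle Gv_n,v_n-w\rangle\le0$, so $\{v_n\}$ is bounded. For $i<j$ it also gives

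$$(\sigma_i-\sigma_j)\langle Gv_i,v_j-v_i\rangle\ge\sigma_j\langle Gv_j-Gv_i,v_j-v_i\rangle\ge c\sigma_j\|v_j-v_i\|^2 .$$

So $\{v_n\}$ is a chain and $\|v_{n+1}-v_n\|=O(1/n)$. By (2.5),

$$(1+c\sigma_n)\|x_{n+1}-v_n\|\le\|x_n-v_n\|+K\sigma_nn^{-k}.$$

Now apply (2.4) to $s_n=\|x_n-v_n\|$. ∎

### 2.2 The rank obstruction

Let $s=\cos\theta/(\mu\kappa\cos\theta_1)$. The Lipschitz constant of $I-s\mu F$ is at most

$$(1-2s\mu\eta+s^2\mu^2\kappa^2)^{1/2}=|e^{\mathrm i\theta}-s\mu\kappa e^{\mathrm i\theta_1}|=\sin\theta-s\gamma l .$$

In this subsection we replace $G$ by $sG$, which has the same chains. Then $I-G$ is $q$-Lipschitz, where $q=\sin\theta=\cos(\pi\omega/2)$.

For a chain $v_0,\dots,v_N$ put

$$Q=\sum_{i=1}^N\|v_i-v_{i-1}\|^2,\qquad D_i=\langle Gv_N,v_N-v_i\rangle,\qquad D=D_0 .$$

From $E_{iN}\ge0$ we get $(1-q)\|v_N-v_i\|^2\le D_i$. From $E_{0i}\ge0$ and monotonicity we get

$$D_i\le D+\langle Gv_N-Gv_0,v_N-v_i\rangle\le D+K\sqrt{DD_i}.$$

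Hence

$$(1-q)\|v_N-v_i\|^2\le D_i\le KD.\tag{2.6}$$

Define $v(t)=v_{\lfloor t\rfloor}$ on $[0,N)$ and $v(t)=v_N$ on the rest of $\mathbf R$. Put

$$\mathcal S=\int_0^\infty\!\!\int_{\mathbf R}\|v(t+h)-v(t)\|^2\,\frac{dt\,dh}{h^{1+\nu}},\qquad\mathcal E=\int_0^\infty\!\!\int_0^\infty\langle Gv(t),v(t+h)-v(t)\rangle\,\frac{dt\,dh}{h^{1+\nu}}.$$

Both integrands are nonnegative, and both integrals are finite for $0<\nu<1$.

**Lemma 2.3.** *For $\omega\le\nu\le(1+\omega)/2$,*

$$cQ+\mathcal E\le K(\nu-\omega)\mathcal S+KDN^{1-\nu}.\tag{2.7}$$

*In particular, $Q\le KDN^{1-\omega}$.*

*Proof.* Let $X=v-v_N$, $Y=Gv-Gv_N$ and $Z=X-Y$. These step functions vanish outside $[0,N)$. Put

$$\mathcal B=\int_0^\infty\!\!\int_{\mathbf R}\langle X(t)-X(t+h),Y(t)\rangle\,\frac{dt\,dh}{h^{1+\nu}}.$$

Telescoping in $t$ and using (2.6), we have

$$\mathcal B+\mathcal E=\int_0^\infty\!\!\int_0^h\langle Gv_N,v_N-v(t)\rangle\,\frac{dt\,dh}{h^{1+\nu}}\le KDN^{1-\nu}.\tag{2.8}$$

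Complexify the space, and let hats denote unitary Fourier transforms. Write

$$[X,Y]=2\Gamma_\nu\int_0^\infty\xi^\nu\langle\hat X,\hat Y\rangle\,d\xi,\qquad\phi=\pi\nu/2 .$$

By Plancherel's theorem and (2.2), $\mathcal B=\mathrm{Re}(e^{-\mathrm i\phi}[X,Y])$ and $\mathcal S=2\cos\phi\,[X,X]$. The increments of $Z$ are at most $q$ times those of $X$ in norm, so $[Z,Z]\le q^2[X,X]$. For $U=Z-qe^{-\mathrm i\phi}X$ it follows that

$$\mathcal B\ge\frac{[U,U]}{2q}-(q-\cos\phi)[X,X]\ge\frac{[U,U]}{2q}-K(\nu-\omega)\mathcal S .$$

Let $u_j$ be the jump of $U$ at the integer $j$. For $1\le j\le N$ its imaginary part is $q\sin\phi\,(v_j-v_{j-1})$. Therefore

$$[U,U]\ge c\int_0^{2\pi}\xi^{\nu-2}\Big\|\sum_ju_je^{-\mathrm ij\xi}\Big\|^2d\xi\ge c\sum_j\|u_j\|^2\ge cQ .$$

Together with (2.8), this proves (2.7). ∎

The next lemma shows that in $\mathbf R^d$ the term $\mathcal E$ cannot be negligible.

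**Lemma 2.4.** *If $N=kd$ for an integer $k\ge2$, then*

$$Q\le Kd^{1-\omega}\big(\|v_N-v_0\|^2+E_{0N}\big)+Kk^2\sum_{i<j}E_{ij}.$$

*Proof.* Consider the $N\times N$ matrix

$$M_{ij}=\langle Gv_i-Gv_{i-1},v_j-v_{j-1}\rangle .$$

It has rank at most $d$. Its trace norm is at most $2Q$, because $G$ is $2$-Lipschitz. For $i<j$,

$$M_{ij}=E_{ij}-E_{i,j-1}-E_{i-1,j}+E_{i-1,j-1}.$$

So its strictly upper triangular part $M^+$ has trace norm at most $u=4\sum_{i<j}E_{ij}$.

The first $d$ singular values of $M-M^+$ have sum at most $2Q+u$. Since $M$ has rank at most $d$, the next $d$ have sum at most $u$. The matrix $M-M^+$ is triangular, with eigenvalues $M_{ii}\ge(1-q)\|v_i-v_{i-1}\|^2$. By Proposition 1.1(iv) and the arithmetic-geometric mean inequality, all but at most $2d$ of these eigenvalues are bounded by $d^{-1}\sqrt{(2Q+u)u}$.

The exceptional steps belong to a subchain with the same endpoints and at most $4d+1$ steps. Applying Lemma 2.3 to it, we obtain

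$$Q\le KDd^{1-\omega}+\frac k{1-q}\sqrt{(2Q+u)u}\le KDd^{1-\omega}+\frac Q2+Kk^2u .$$

Finally, $D\le E_{0N}+2\|v_N-v_0\|^2$. ∎

**Proposition 2.5.** *There is $c_0>0$, depending only on $p$, such that every chain $v_0,\dots,v_N$ in $\mathbf R^d$ satisfies*

$$Q\le KDN^{1-\nu},\qquad\nu=\omega+c_0d^{-1-\omega}.$$

*Proof.* We require $c_0\le(1-\omega)/2$. Then Lemma 2.3 applies, and $d^{\nu-\omega}\le2$.

Let $m=kd$. For $t\ge0$ and $h>0$, apply Lemma 2.4 to the chain $v(t),v(t+h),\dots,v(t+mh)$, and integrate against $h^{-1-\nu}dt\,dh$. By (2.6),

$$\int_{-\infty}^{mh}\|v(t+h)-v(t)\|^2dt\le KD\min\{mh,N\}.$$

Thus each of the $m$ terms on the left integrates to at least $\mathcal S-KDm^\nu N^{1-\nu}$. On the right, the squared distance integrates to at most $m^\nu\mathcal S$, and each $E_{ij}$ to at most $m^\nu\mathcal E$. Dividing by $m$ gives

$$\mathcal S\le Kk^{\nu-1}\mathcal S+Kk^2m^{1+\nu}\mathcal E+KDm^\nu N^{1-\nu}.$$

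Fix $k$, depending only on $p$, so that the first coefficient is at most $1/2$. Then

$$\mathcal S\le Kd^{1+\omega}\mathcal E+Kd^\omega DN^{1-\nu}.$$

Insert this in (2.7). For small $c_0$, the multiple of $\mathcal E$ is absorbed on the left. ∎

**Proof of Theorem 2.1(I).** Take $\{v_n\}$ from Lemma 2.2(ii) and $\nu$ from Proposition 2.5. The endpoints of $J$ jumps of size $\varepsilon$ form a chain with at most $2J$ steps. Hence $J\varepsilon^2=O(J^{1-\nu})$, and so $J_\varepsilon(v)=O(\varepsilon^{-2/\nu})$.

We have $\|x_n-v_n\|\le\varepsilon/4$ beyond an index that is polynomial in $1/\varepsilon$. Up to that index the run has length $O(\log(1/\varepsilon))$. Therefore

$$J_\varepsilon(x)\le J_{\varepsilon/2}(v)+O(\varepsilon^{-1}\log(1/\varepsilon))=O(\varepsilon^{-2/\nu}).$$

Since $2/\nu\le p-cd^{-1-\omega}$, part (I) follows. ∎

### 2.3 From a positive measure to a run

For $\omega\le\nu<1$ and $x>0$, let

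$$\Lambda(x)=\mathrm{Re}\Big(e^{-\mathrm i\theta}\sum_{j\in\mathbf Z}(2^jx)^{-\nu}(e^{\mathrm i2^jx}-1)\Big).$$

This function is bounded, and $\Lambda(2x)=\Lambda(x)$. By (2.2),

$$\int_1^2\Lambda(x)\frac{dx}x=\Gamma_\nu\sin\frac{\pi(\nu-\omega)}2\ge\frac{\nu-\omega}\nu.\tag{2.9}$$

For a real measure or density $\rho$ on $(0,\infty)$, put

$$|\rho|_\nu=\int\xi^\nu\,d|\rho|,\qquad\Phi[\rho](h)=\int\Lambda(h\xi)\,\xi^\nu\,d\rho(\xi).$$

**Lemma 2.6.** *Let $N\ge2$ and $\nu\ge1/N$. Suppose that a nonzero positive measure $\rho$, supported on at most $4N$ points, satisfies*

$$\Phi[\rho](h)\ge N^{-2}|\rho|_\nu,\quad\forall h>0.\tag{2.10}$$

*Then, for an absolute constant $K_0$, every $d\ge K_0\nu^{-1}N\log N$ and every admissible schedule admit a convergent run in $\mathbf R^d$, of the kind described in Theorem 2.1, with fluctuation exponent at least $2/\nu$.*

*Proof.* **Step 1: a curve in few coordinates.** Normalize $|\rho|_\nu=1$, and let $\rho_\xi$ be the mass at $\xi$. For $h>0$ the numbers $w_j=2^{-j\nu/2}\min\{1,2^j\xi h\}$ satisfy

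$$w_j\le(\xi h)^{\nu/2}\,2^{-\nu|j+\log_2(\xi h)|/2}.$$

Thus $\sum_{|j-j'|\ge k}w_jw_{j'}$ is at most an absolute multiple of $\nu^{-2}2^{-k\nu/4}(\xi h)^\nu$. Choose an integer $k=O(\nu^{-1}\log N)$ so that

$$\sum_{|j-j'|\ge k}w_jw_{j'}\le\tfrac1{12}N^{-2}(\xi h)^\nu.\tag{2.11}$$

Let $u(t)$ have one complex coordinate for each atom $\xi$ and each residue $r$ modulo $k$, namely

$$\rho_\xi^{1/2}\sum_{j\equiv r}2^{-j\nu/2}(e^{\mathrm i2^j\xi t}-1).$$

We use the real inner product $\mathrm{Re}\sum\bar a_ib_i$, and write $\Delta$ for the increment from $t$ to $t+h$. In $\|\Delta u\|^2$, the diagonal terms with $1\le2^j\xi h<2$ contribute at least $2\sin^2(1/2)h^\nu$. By (2.11), the cross terms have total modulus at most $h^\nu/12$. So

$$\tfrac12h^{\nu/2}\le\|\Delta u\|\le K_\nu h^{\nu/2},\tag{2.12}$$

where $K_\nu$ depends only on $\nu$.

**Step 2: the lift.** For frequencies $x=2^j\xi$ and $y=2^{j'}\xi$,

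$$(e^{-\mathrm ixt}-1)\,\Delta e^{\mathrm iyt}=\begin{cases}(e^{\mathrm ixh}-1)-\Delta(e^{\mathrm ixt}-1),&x=y,\\ \Delta I_{x,y}(t)-e^{\mathrm i(y-x)t}I_{x,y}(h),&x\ne y,\end{cases}$$

where $I_{x,y}(t)=\int_0^t(e^{-\mathrm ixs}-1)\,\mathrm iye^{\mathrm iys}ds$.

Direct estimation bounds $|I_{x,y}(h)|$ by $xyh^2/2$ and by $2yh$. Integration by parts bounds it by $2xh$. For $x\ne y$, explicit evaluation bounds it by $6$, because $y/|y-x|\le2$. Hence

$$|I_{x,y}(h)|\le6\min\{1,xh\}\min\{1,yh\}.$$

Define $Y(0)=0$ and

$$Y(t)=t^\nu\Phi[\rho](t)-\mathrm{Re}\Big(e^{-\mathrm i\theta}\sum_\xi\rho_\xi\sum_{j\equiv j',\,j\ne j'}2^{-(j+j')\nu/2}I_{2^j\xi,\,2^{j'}\xi}(t)\Big).$$

All the series converge absolutely. Summing the identities above and using (2.11), we get

$$\big|\langle e^{\mathrm i\theta}u(t),\Delta u\rangle+\Delta Y-h^\nu\Phi[\rho](h)\big|\le\tfrac12N^{-2}h^\nu.\tag{2.13}$$

Since $u(0)=0$, (2.12) and (2.13) give $|\Delta Y|^2\le K_\nu t_0^\nu h^\nu$ for $0\le t<t+h\le t_0$. For small $t_0$, let $z(t)$ be the real solution near $0$ of $z+\frac12z^2\cos\theta=Y(t)$. Then $|\Delta z|\le2|\Delta Y|$.

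Append one complex coordinate, with unit vector $\mathbf e$, and set

$$v(t)=(u(t),z(t)),\qquad Fx=\kappa e^{\mathrm i\theta_0}x+\kappa\cos\theta_1\,\mathbf e,\qquad f(x)=-\mathrm i\,l\,e^{\mathrm i\theta}x .$$

This uses at most $8Nk+2$ real coordinates. On any remaining ones take $F=\eta I$, $f=0$ and $v=0$. The mappings have the prescribed constants, and $Gv=\mu\kappa\cos\theta_1(e^{\mathrm i\theta}v+\mathbf e)$. By (2.10) and (2.13),

$$\frac{\langle Gv(t),\Delta v\rangle}{\mu\kappa\cos\theta_1}=\langle e^{\mathrm i\theta}u(t),\Delta u\rangle+\Delta Y-\tfrac12(\Delta z)^2\cos\theta\ge\big(\tfrac12N^{-2}-2K_\nu t_0^\nu\big)h^\nu .$$

Take $t_0$ so small that this is positive.

**Step 3: the run.** Choose $t_j\in[0,t_0]$, $j\ge1$, with $t_{j+1}-t_j$ a fixed positive multiple of $1/(j\log^2(j+1))$. Put

$$v_j=v(t_j),\qquad\varepsilon_j=\tfrac18(t_{j+1}-t_j)^{\nu/2},\qquad H_j=\{y:\langle Gv_j,y-v_j\rangle\ge0\}.$$

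Every $H_j$ contains $v(t_0)$. Also $v_j\in\mathrm{VI}(H_1\cap\dots\cap H_j,G)$ and $\|v_{j+1}-v_j\|\ge4\varepsilon_j$. Consider the pure problem with $x_1=0$, $V=I$ and

$$T_j=I-\delta_j(I-P_{H_j}),\qquad0\le\delta_j\le2^{-j}.$$

The choice $V=I$ is allowed because $\gamma l<\tau\le1$.

If $\alpha_n+\beta_n\le1$, the first line of (2.1) is the fixed point equation of a contraction. Otherwise rewrite it as

$$(\alpha_n+\beta_n)y=\alpha_n\gamma f(y)+\beta_nx_n+(1-\alpha_n-\beta_n)(W_n-I)y .$$

The recursion for $U_{n,k}$ shows that $W_n-I$ has Lipschitz constant at most $\sum\delta_j\le1$. After division by $\alpha_n+\beta_n$ we again have a contraction. Thus the run exists and is unique, and $x_n$ is a continuous function of $\delta_1,\dots,\delta_{n-1}$.

We choose the $\delta_j$ inductively, starting with $\delta_1=1/2$. Suppose $\delta_1,\dots,\delta_j>0$ are chosen, and set the later ones to zero for the moment. By Lemma 2.2(i) this run converges to $v_j$. Choose $n_j>n_{j-1}$ with $\|x_{n_j}-v_j\|<\varepsilon_j$. Then choose $\delta_{j+1}>0$ so small that the $j$ strict inequalities obtained so far persist.

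Each iterate depends on finitely many $\delta_j$, so the final run satisfies all these inequalities. It converges by Lemma 2.2(i), and $\|x_{n_{j+1}}-x_{n_j}\|\ge2\varepsilon_j$. Hence $J_{2\varepsilon_j}(x)\ge j$. Since $\varepsilon_j=j^{-\nu/2+o(1)}$, its exponent is at least $2/\nu$. ∎

### 2.4 A quadrature with one-sided aliasing

We now look for a measure satisfying (2.10) with $\nu-\omega=O(N^{-1-\omega})$. Sampling the density $\xi^{-1-\nu}$ at about $N$ equally spaced points per octave produces errors of height $N^{-\nu}$, which is too large by a factor $N$. These errors are concentrated in narrow bumps. We shall cover them by bumps of the favourable sign, and then repeat the correction on the new errors this creates.

For a function $L$ on $(0,\infty)$, write $\check L(t)=\int_0^\infty e^{\mathrm it\xi}L(\xi)\,d\xi$.

**Lemma 2.7.** *Let $L(\xi)=\xi^{\omega-1}(1-\xi)_+^3$. There are complex functions $L_m\in C^2[0,\infty)$, $m\ge1$, such that:*

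(a) *$L_m=L$ on $[1/m,\infty)$, and $|L_m^{(r)}(\xi)|\le K(\xi+1/m)^{\omega-1-r}$ for $r=0,1,2$;*

(b) *$\mathrm{Re}(e^{-\mathrm i\theta}\check L_m(t))\ge c(1+|t|)^{-2}$ for all real $t$;*

(c) *$|t\check L_m(t)|+|t^2(\check L_m)'(t)|\le Km^{1-\omega}$ for all real $t$.*

*Proof.* Let $\Pi(\xi)=(1-\xi)_+^3$. Two integrations by parts give

$$\mathrm{Re}\,\check\Pi(t)=6t^{-2}\int_0^1(1-\cos t\xi)(1-\xi)\,d\xi\ge c(1+|t|)^{-2}.$$

Since $\theta=\pi(1-\omega)/2$, we have $\int_0^\infty s^{-\omega}e^{-\mathrm is\xi}ds=\Gamma(1-\omega)e^{-\mathrm i\theta}\xi^{\omega-1}$. Therefore

$$\mathrm{Re}(e^{-\mathrm i\theta}\check L(t))=\frac1{\Gamma(1-\omega)}\int_0^\infty s^{-\omega}\,\mathrm{Re}\,\check\Pi(t-s)\,ds\ge c(1+|t|)^{-2}.\tag{2.14}$$

To justify the interchange, insert $e^{-\epsilon s}$ and let $\epsilon\downarrow0$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put

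$$L_m^\circ(\xi)=(1-\chi(m\xi))L(\xi),\qquad L_m(\xi)=L_m^\circ(\xi)+K_1e^{\mathrm i\theta}m^{1-\omega}\Pi(m\xi).$$

We have $|\check L_m^\circ-\check L|\le Km^{-\omega}$. Two integrations by parts also give $|\check L_m^\circ(t)|\le Km^{2-\omega}t^{-2}$. The added term contributes at least $cK_1m^{-\omega}(1+|t|/m)^{-2}$ to the left side of (b).

Use (2.14) and the first bound for $|t|\le m$, and the second bound for $|t|>m$. This proves (b) for a large constant $K_1$. Property (a) follows by differentiation. Property (c) follows from (a), integrating by parts once for $L_m$ and twice for $\xi L_m$. ∎

Fix an integer $N$. A *packet* is a density given in the form

$$g(\xi)=N^{-1-\nu}\,\mathrm{Re}\big(\Psi(\xi/N)e^{-\mathrm ix\xi}\big),$$

where $|x|\le\pi$ and $\Psi$ is a complex $C^2$ function supported in $[1/4,4]$. Its *size* is $\max_{r\le2}\sup|\Psi^{(r)}|$. A packet of size $s$ satisfies $|g|\le sN^{-1-\nu}$ and $|g|_\nu\le Ks$.

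Fix also a smooth $\psi\ge0$, supported in $[1/2,2]$, with $\sum_j\psi(2^j\xi)=1$ for $\xi>0$.

**Lemma 2.8.** *Let $\omega>1/2$, $\omega\le\nu\le(1+\omega)/2$ and $w\ge6$. For every packet $g$ of size $s$ there are a real measure $\rho$ on $\{1,\dots,4N\}$ and countably many packets $g_i$, supported in $[N/2,2N]$, such that:*

(a) *$\rho(\{k\})\ge g(k)$ for all $k$, and $|\rho|_\nu\le Ks$;*

(b) *the sizes of the $g_i$ have sum at most $Kw^{-\omega}s$;*

(c) *$\Phi[\rho]+\sum_i\Phi[g_i]\ge\Phi[g]-KwN^{-1-\nu}s$ on $(0,\infty)$.*

*The constant $K$ does not depend on $w$, $N$ or $\nu$.*

*Proof.* Assume $s=1$, and write $g=\mathrm{Re}(Pe^{-\mathrm ix\xi})$ with $P(\xi)=N^{-1-\nu}\Psi(\xi/N)$. Integration by parts gives

$$|\check P(t)|\le KN^{-\nu}(1+N|t|)^{-2},\qquad|t\check P(t)|+|t^2(\check P)'(t)|\le KN^{-1-\nu}.$$

The same bounds hold for $\bar P$. Put

$$R(\xi)=K_2wN^{-1-\nu}L(w\xi/N),\qquad R_m(\xi)=K_2wN^{-1-\nu}L_m(w\xi/N).$$

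By Lemma 2.7(b),

$$\mathrm{Re}(e^{-\mathrm i\theta}\check R_m(t))\ge cK_2N^{-\nu}(1+N|t|/w)^{-2}.$$

So we can fix $K_2$, independently of $w$, such that each $U\in\{2R_m,\ R_m+P,\ R_m+\bar P\}$ satisfies

$$\mathrm{Re}(e^{-\mathrm i\theta}\check U)\ge0,\qquad|t\check U(t)|+|t^2(\check U)'(t)|\le KwN^{-1-\nu}m^{1-\omega}.\tag{2.15}$$

Define

$$\rho(\{k\})=g(k)+(1+\cos xk)R(k),$$
$$\tilde g(\xi)=(1+\cos x\xi)\Big(-R(\xi)+2\,\mathrm{Re}\sum_{m\ge1}(R_m-R)(\xi)\,e^{-2\pi\mathrm im\xi}\Big).$$

Property (a) holds because $R\ge0$ and $\sum_{k\le N/w}(wk/N)^{\omega-1}\le N/(w\omega)$.

*Proof of* (b). Put

$$\tilde g_j(\xi)=2^{-j(1+\nu)}\psi(\xi/N)\,\tilde g(2^{-j}\xi),\qquad r=2^j/w .$$

By Lemma 2.7(a), $\tilde g_j$ vanishes unless $r>1/2$, and only indices $m<2r$ contribute to it. Expanding the cosine writes $\tilde g_j$ as a sum of at most $12r$ packets, each of size at most $Kw^{-\nu}r^{-\nu-\omega}$. They are indeed packets, since their modulation parameters have modulus at most

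$$2^{-j}(4\pi r+\pi)\le6\pi/w\le\pi .$$

Let the $g_i$ be all these packets. Since $\nu+\omega\ge2\omega>1$, their total size is at most

$$Kw^{-\nu}\sum_{j:\,r>1/2}r^{1-\nu-\omega}\le Kw^{-\omega}.$$

In particular $|\tilde g|_\nu<\infty$. The identity $\Lambda(2x)=\Lambda(x)$ then gives $\sum_i\Phi[g_i]=\Phi[\tilde g]$.

*Proof of* (c). For $h>0$, consider $(e^{\mathrm ih\xi}-1)\big(g+(1+\cos x\xi)R\big)$, extended by zero to $\xi\le0$. It is continuous, compactly supported and of bounded variation, so Poisson summation applies. The zero-order term cancels against $g$ and the first term of $\tilde g$. We obtain

$$\int(e^{\mathrm ih\xi}-1)\,d(\rho+\tilde g-g)=\sum_{m\ge1}\sum_{(U,z)}\int_0^\infty(e^{\mathrm ih\xi}-1)\,\mathrm{Re}(Ue^{-\mathrm iz\xi})\,d\xi,\tag{2.16}$$

where $(U,z)$ runs over

$$(2R_m,\ 2\pi m),\qquad(R_m+P,\ 2\pi m+x),\qquad(R_m+\bar P,\ 2\pi m-x).$$

In each case $z\ge\pi m$. Twice the integral on the right of (2.16) equals

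$$\check U(h-z)-\check U(-z)+\overline{\check U(-h-z)}-\overline{\check U(-z)}.$$

If $m\ge h$, the derivative bound in (2.15) bounds this expression by $KwN^{-1-\nu}hm^{-1-\omega}$. If $m<h$, the first term has nonnegative real part after multiplication by $e^{-\mathrm i\theta}$, and the other three are bounded by $KwN^{-1-\nu}m^{-\omega}$. Summing over $m$ gives

$$\mathrm{Re}\Big(e^{-\mathrm i\theta}\int(e^{\mathrm ih\xi}-1)\,d(\rho+\tilde g-g)\Big)\ge-KwN^{-1-\nu}\min\{h,h^{1-\omega}\}.$$

Replace $h$ by $2^jh$, multiply by $(2^jh)^{-\nu}$, and sum over $j\in\mathbf Z$. The resulting series is bounded uniformly in $h$ and $\nu$, because $1-\omega<\omega\le\nu\le(1+\omega)/2$. This proves (c). ∎

**Proof of Theorem 2.1(II).** Here $\omega>1/2$. Let $\psi_0(\xi)=\psi(\xi/2)+\psi(\xi)+\psi(2\xi)$, and start with the packet

$$g_0(\xi)=\psi_0(\xi/N)\,\xi^{-1-\nu}.$$

It is nonnegative, its size is bounded by an absolute constant, and $g_0\ge\frac14N^{-1-\nu}$ on $[N/2,2N]$. By (2.9), $\Phi[g_0]\ge3(\nu-\omega)$.

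Apply Lemma 2.8 to $g_0$, then to each packet it produces, and so on. Fix $w$, depending only on $p$, so large that the total sizes of the generations decrease geometrically and all descendants of $g_0$ have total size at most $1/4$. Let $\rho$ be the sum of all the measures obtained.

By (a), this sum converges, $|\rho|_\nu\le K$, and $\rho\ge0$. For the last point, note that the descendants live on $[N/2,2N]$, where their total modulus is at most $g_0$. Summing (c) over the generations gives

$$\Phi[\rho]\ge3(\nu-\omega)-K_3N^{-1-\nu},$$

with $K_3$ independent of $N$ and of $\nu\in[\omega,(1+\omega)/2]$.

Take $\nu=\omega+K_3N^{-1-\omega}$. For large $N$, the measure $\rho$ is nonzero and satisfies (2.10). Lemma 2.6 applies with $N=\lfloor cd/\log d\rfloor$, and gives an exponent of at least

$$2/\nu\ge p-K(\log d/d)^{1+\omega}.\qquad∎$$

### 2.5 Random frequencies

**Proof of Theorem 2.1(III).** Now $\omega\le1/2$. Until the last two paragraphs, all constants are absolute. Suppose that

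$$\omega\le\nu\le3/4,\qquad N\nu^2\ge\log N.\tag{2.17}$$

Choose independent $\xi_1,\dots,\xi_N$, with $\log_2\xi_k$ uniform on $[(k-1)/N,k/N]$. Give $\xi_k$ the mass $\xi_k^{-\nu}/N$. Then $|\rho|_\nu=1$ and

$$\Phi[\rho](h)=\frac1N\sum_k\Lambda(h\xi_k).$$

By (2.9), its expectation is at least $(\nu-\omega)/\nu$. By periodicity it suffices to consider $h\in[1,2]$.

For $r\ge1$, let

$$\Lambda_r(x)=\mathrm{Re}\Big(e^{-\mathrm i\theta}\sum_{2^j>r}(2^jx)^{-\nu}e^{\mathrm i2^jx}\Big).$$

On $[1,4]$ we have $|\Lambda_r|\le Kr^{-\nu}/\nu$. Termwise differentiation shows that $\Lambda-\Lambda_r$ is $Kr^{1-\nu}$-Lipschitz there. Hence

$$|\Lambda(x)-\Lambda(x')|\le K\nu^{-1}|x-x'|^\nu,\qquad x,x'\in[1,4].\tag{2.18}$$

The variable $h\xi_k$ ranges over an interval of length at most $K/N$, with density at most $KN$. So $\Lambda(h\xi_k)$ has range at most $KN^{-\nu}/\nu$. Expanding the square gives

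$$\mathbf E\,\Lambda_N(h\xi_k)^2\le K\sum_{2^j>N}2^{-2j\nu}+KN^{1-2\nu}\sum_{N<2^j<2^{j'}}2^{-j'}\le KN^{-2\nu}/\nu .$$

The function $\Lambda-\Lambda_N$ varies by at most $KN^{-\nu}$ on that interval. Thus the variance of $\Lambda(h\xi_k)$ is also at most $KN^{-2\nu}/\nu$. By Bernstein's inequality, with probability at least $1-e^{-y}$,

$$\Phi[\rho](h)\ge\frac{\nu-\omega}\nu-KN^{-\nu}\Big(\sqrt{\frac y{N\nu}}+\frac y{N\nu}\Big).$$

Take $y=3\nu^{-1}\log N$, and use a union bound on a grid of mesh $N^{-2/\nu}$ in $[1,2]$. By (2.17) and (2.18), for large $N$ some outcome satisfies

$$\Phi[\rho](h)\ge\nu^{-1}\big(\nu-\omega-K_4N^{-1/2-\omega}\sqrt{\log N}\big),\quad\forall h>0,$$

where we may assume $K_4\ge2$. Set

$$\nu=\omega+2K_4N^{-1/2-\omega}\sqrt{\log N}.$$

Condition (2.17) holds for all $N$ beyond an absolute constant. Indeed, its second part is immediate if $N^\omega\le4$, and otherwise $\nu\ge\omega>1/\log N$. We then have $\Phi[\rho]\ge1/N$, so (2.10) holds.

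For fixed $p$, apply Lemma 2.6 with $N=\lfloor cd/\log d\rfloor$, where $c$ depends on $p$. This gives the first estimate in (III).

For the second, (2.17) gives $\nu^{-1}N\log N\le N^{3/2}\sqrt{\log N}$. So Lemma 2.6 applies with $N=\lfloor c(d^2/\log d)^{1/3}\rfloor$ for an absolute $c$. Then $\nu\le\omega+K(\log^2d/d)^{1/3}$ with an absolute $K$, as required. ∎

## 3 Concluding Remarks

We have bounded from both sides the worst fluctuation exponent of (2.1) in $\mathbf R^d$ for power schedules and $p>2$. Theorem 2.1 relates to earlier work, and is limited, as follows.

(i) Our examples converge, so they satisfy every hypothesis of [1, Theorem 2.1(I)], including $\|x_{n+1}-x_n\|\to0$. No admissible schedule can therefore give a jump estimate, valid for all problems, with an exponent below the bounds in (II) and (III). In particular, for large $d$, an exponent valid for all choices of the constants must be at least of order $(d/\log^2d)^{1/3}$.

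(ii) The estimates of [3,4] are upper bounds on metastability and do not involve the dimension. The inequalities of [6–8] have the form of Proposition 2.5, but concern nested subspaces, which can change at most $d$ times in $\mathbf R^d$. Countable families of convex constraints allow infinitely many changes, and this produces the dimension-dependent exponent studied here.

(iii) Part (I) needs some regularity of the schedule. Take the pure problem on $\mathbf R$ with $T_n=0$, $f=0$, $V=I$ and $Fx=\eta x-1$. Let $\beta_n$ be constant, $\alpha_n=o(\sigma_n)$ and $\sigma_n=(2+(-1)^n)/\log(n+30)$. Then $x_{n+1}=(r+o(1))x_n+\mu\sigma_n$ for some $r\in(0,1)$. So $x_n\log n$ approaches a nonconstant sequence of period two, and $J_\varepsilon(x)\ge e^{c/\varepsilon}$ for small $\varepsilon$. We do not claim (I) for $\sigma_n$ proportional to $1/n$.

(iv) We have not removed the logarithm in (II), and for $p\ge4$ we have not determined the power of $d$ in $p-p_d$. The restriction $p<4$ enters through the two geometric series in Lemma 2.8. We do not know whether the law $p-p_d=d^{-1-2/p+o(1)}$ persists for $p\ge4$.
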